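# AN EXACT CONVERGENCE CRITERION AND SHARP ASYMPTOTIC RATES FOR THE PICARD-S ITERATIVE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Picard-S algorithm for nonexpansive mappings with arbitrary parameters $a_n,b_n\in[0,1]$. Put $\sigma_n=\sum_{k<n}a_kb_k(1-a_kb_k)$. The algorithm converges weakly to a fixed point for every nonexpansive self-mapping of a closed convex subset of a Hilbert space that has one if and only if $\sigma_n\to\infty$. In that case the worst possible residual after $n$ steps is asymptotic to $\|x_0-p\|/\sqrt{e\sigma_n}$, where $p$ is a fixed point. On a bounded convex subset $C$ of any normed space the residual is at most $\operatorname{diam}C/\sqrt{\pi\sigma_n}$. For constant parameters with $0<ab<1$ we find the exact asymptotic worst case over normed spaces in closed form. Unlike the Hilbert one, it is not a function of $ab$ alone. We apply the results to convex minimization and split feasibility problems with a fixed step size.

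*2020 Mathematics Subject Classification.* 47J26, 47H09, 90C25, 60J10.

*Key words and phrases.* Picard-S iteration, nonexpansive mappings, weak convergence, asymptotic regularity, worst-case rates, gradient projection method.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. For $0<\lambda\le 2/L$, the solutions of

$$\min_{x\in C}f(x)\tag{1.1}$$

are the fixed points of the nonexpansive mapping $P_C(I-\lambda\nabla f)$. Any fixed point method for nonexpansive mappings $T:C\to C$ therefore gives a method for (1.1). One such method is the Picard-S algorithm of Gürsoy and Karakaya [11], a variant of the S-iteration of Agarwal, O'Regan and Sahu [1]:

$$\begin{aligned}x_0&\in C,\\ x_{n+1}&=Ty_n,\\ y_n&=(1-a_n)Tx_n+a_nTz_n,\\ z_n&=(1-b_n)x_n+b_nTx_n,\end{aligned}\tag{1.2}$$

where $a_n,b_n\in[0,1]$. Ertürk, Gürsoy, Ansari and Karakaya [8, Theorem 3.1] proved that (1.2) converges weakly in Hilbert spaces when $T$ has a fixed point and

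$$0<\liminf a_n\le\limsup a_n<1,\qquad 0<\liminf b_n\le\limsup b_n<1.\tag{1.3}$$

They give no rate. For the S-iteration, convergence is known in suitable uniformly convex spaces under conditions on $a_nb_n(1-b_n)$; see [1, 15].

Much more is known for the Krasnosel'skiĭ–Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$, whose natural hypothesis is $\sum\alpha_n(1-\alpha_n)=\infty$ [9, 14].

- In normed spaces, Cominetti, Soto and Vaisman [7] proved a conjecture of Baillon and Bruck [2] by bounding the residual by $\operatorname{diam}C/\sqrt{\pi\sum_{k<n}\alpha_k(1-\alpha_k)}$.
- Bravo and Cominetti [5] showed that $1/\sqrt\pi$ is optimal, and asked for the asymptotic constant of each constant parameter.
- In Hilbert spaces, the exact worst case was found by Gu and Yang [10] for $\alpha_n\equiv1/2$ and by Lieder [12] for a range of constant parameters. The constant $1/\sqrt e$ appears there.

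If $a_n\equiv1$ or $b_n\equiv1$, then (1.2) is a Krasnosel'skiĭ–Mann iteration in which two out of every three parameters equal $1$. For general parameters and nonlinear $T$ it is not an iteration of that kind, and these results do not apply.

Throughout we write

$$c_n=a_nb_n,\qquad s_n=c_n(1-c_n),\qquad \sigma_n=\sum_{k<n}s_k,\qquad r_n=\|x_n-Tx_n\|.$$

For given parameter sequences, define

$$\mathcal H_n=\sup\frac{r_n}{\|x_0-p\|},\qquad \mathcal B_n=\sup\frac{r_n}{\operatorname{diam}C}.$$

The first supremum is over all nonexpansive self-mappings of closed convex subsets of Hilbert spaces, all their fixed points $p$ and all $x_0\ne p$. The second is over all nonexpansive self-mappings of bounded convex subsets of normed spaces with positive diameter, and all $x_0$. We prove the following.

1. Weak convergence for all nonexpansive mappings with a fixed point in Hilbert spaces is equivalent to $\sigma_n\to\infty$. The same condition suffices on weakly compact convex sets in Opial spaces, without uniform convexity (Theorem 3.3).
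2. For all parameter sequences, $\sigma_n\mathcal H_n^2=1/e+O(\sigma_n^{-1/7})$ whenever $\sigma_n\ge1$, with an absolute implied constant (Theorem 4.2).
3. For all parameter sequences, $\sigma_n\mathcal B_n^2\le1/\pi$ (Theorem 3.2). For constant parameters with $0<c=ab<1$,
$$\lim_{n\to\infty}n\mathcal B_n^2=\frac1{\pi(2+c)}\left(\frac{1+\mu}{c(1-\mu)}+\frac1{c-\nu}\right),\tag{1.4}$$
where $\mu=(a+b-1)^+$ and $\nu=(2a-1)^+(2b-1)^+$ (Theorem 5.3).

The main contributions are Theorems 4.2 and 5.3. The latter answers, for (1.2), the analogue of the question of Bravo and Cominetti. The idea of bounding residuals through two backward random walks comes from [7], and its formulation by optimal transport comes from [4, 5].

Section 2 contains the basic estimates and a Markov chain attached to (1.2). The convergence criterion is proved in Section 3. Sections 4 and 5 treat the worst case in Hilbert and in normed spaces, and Section 6 gives the applications.

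## 2. Preliminaries

All spaces are real. We use the following notation:

- $F_T$ is the fixed point set of $T$, and $\rightharpoonup$ denotes weak convergence.
- $h^+=\max\{h,0\}$ and $h\wedge k=\min\{h,k\}$.
- $\beta_n=\|Tx_n-Tz_n\|$ and $D_n=a_nb_n(1-b_n)r_n^2+a_n(1-a_n)\beta_n^2$.

**Definition 2.1.** A Banach space has *Opial's property* if $x_n\rightharpoonup x\ne y$ implies $\liminf\|x_n-x\|<\liminf\|x_n-y\|$. Every Hilbert space has this property [13].

The monotonicity of the residual in the next lemma is known for the S-iteration [1].

**Lemma 2.2.** *Let $T$ be a nonexpansive self-mapping of a convex subset of a normed space. Then*

$$\|z_n-y_n\|\le(1-b_n+c_n)r_n,\qquad r_{n+1}\le\|y_n-x_{n+1}\|\le r_n,\tag{2.1}$$

$$s_nr_{n+1}^2\le D_n\le s_nr_n^2.\tag{2.2}$$

*If $p\in F_T$, then $z_n,y_n,x_{n+1}$ lie within distance $\|x_n-p\|$ of $p$. In a Hilbert space, moreover,*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-D_n.\tag{2.3}$$

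*Proof.* We omit the index $n$. We have $\beta\le br$ and
$$\|z-y\|\le\|z-Tx\|+\|Tx-y\|=(1-b)r+a\beta.$$
Hence
$$r_{n+1}\le\|y-Ty\|\le\|y-Tz\|+\|z-y\|\le(1-b)r+\beta\le r.$$
This gives (2.1). The upper bound in (2.2) follows from $\beta\le br$.

For the lower bound we may assume $b>0$. By convexity of the square,
$$b(1-b)r^2+\beta^2=b\big[(1-b)r^2+b(\beta/b)^2\big]\ge b\,r_{n+1}^2.$$
Therefore
$$D=a^2b(1-b)r^2+a(1-a)\big[b(1-b)r^2+\beta^2\big]\ge ab(1-ab)r_{n+1}^2.$$

The assertion about $p$ follows from convexity of the norm. For (2.3), apply the identity $\|(1-\theta)u+\theta v\|^2=(1-\theta)\|u\|^2+\theta\|v\|^2-\theta(1-\theta)\|u-v\|^2$ to $y-p$ and then to $z-p$. □

**Lemma 2.3** ([7, (6) and (8)]). *Let $\xi_k,\xi_k'$, $0\le k<n$, be independent Bernoulli variables, where $\xi_k$ and $\xi_k'$ have mean $c_k$. If $\sigma_n>0$, then*
$$\mathbb P\Big(\sum_{i=k}^{n-1}(\xi_i'-\xi_i)\ge0\ \text{ for all }0\le k<n\Big)\le\frac1{\sqrt{\pi\sigma_n}}.$$

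**Lemma 2.4.** *For $0\le q\le4$,*
$$\prod_{k<n}(1-s_kq)\ge e^{-\sigma_nq}-q/8.$$

*Proof.* We have $s_k\le1/4$, so $0\le1-s_kq\le e^{-s_kq}$ and $s_kq\le1$. Replacing the factors one at a time gives
$$e^{-\sigma_nq}-\prod_{k<n}(1-s_kq)\le\sum_{k<n}\frac{s_k^2q^2}2e^{-(\sigma_n-s_k)q}\le\frac e8\,\sigma_nq^2e^{-\sigma_nq}\le\frac q8.\qquad\square$$

We now describe the Markov chain. Put
$$(u_{3k},u_{3k+1},u_{3k+2})=(x_k,z_k,y_k),\qquad(\theta_{3k},\theta_{3k+1},\theta_{3k+2})=(1,b_k,a_k),$$
and let the symbol $Tu_{-1}$ stand for $x_0$. Then (1.2) reads
$$u_i=\theta_iTu_{i-1}+(1-\theta_i)Tu_{i-2},\qquad i\ge0,\tag{2.4}$$
where the last term is absent for $i=0$.

Let $(I_j)$ be the chain that moves from $i\ge0$ to $i-1$ with probability $\theta_i$, and to $i-2$ otherwise. Let $N$ be the time at which it reaches $-1$. The chain visits every state $3k-1\ge-1$ below its starting point. The passage from $3k+2$ to $3k-1$ takes $2+\xi_k$ steps, where the $\xi_k$ are independent Bernoulli variables with means $c_k$.

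Let $t_i$ be the expectation of $N$ for the chain started at $i$. Then $t_{-1}=0$ and
$$t_{3k}-t_{3k-1}=1,\qquad t_{3k+1}-t_{3k}=b_k,\qquad t_{3k+2}-t_{3k+1}=1-b_k+c_k.$$
The process $t_{I_j}+j$, stopped at $N$, is a martingale. Its increments have modulus at most $1$ and conditional variance at most $1/4$. By (2.1) and $\|x_k-z_k\|=b_kr_k$,
$$\|u_i-u_l\|\le r_0|t_i-t_l|,\qquad i,l\ge0.\tag{2.5}$$

A *coupling* is a process $(I_j,I_j')$ in which, given the past of both components, each one makes its next step by the rule above. Its meeting time is $\tau=\inf\{j:I_j=I_j'\}$. If $I_0<I_0'$, then $I_j<I_j'$ for $j<\tau$, because the steps have length $1$ or $2$.

## 3. A weak convergence criterion for the Picard-S algorithm

The first result is an instance of the optimal transport description of worst-case bounds in [4, 5]. We include its proof in the form needed here.

**Proposition 3.1.** *For $n\ge1$, $\mathcal B_n=\min\mathbb P(\tau>N)$, where the minimum is over all couplings started at $(3n-1,3n)$, and $N$ refers to the first component.*

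*Proof.* Put $d(-1,-1)=0$ and $d(-1,i)=d(i,-1)=1$ for $i\ge0$. For $i,l\ge0$ define recursively
$$d(i,l)=\min\mathbb E\,d(i',l'),$$
where the minimum is over the joint laws of one step $i\to i'$ and one step $l\to l'$. Then $d(i,i)=0$. By dynamic programming, $d(3n-1,3n)$ is the minimum in the statement.

By (2.4) and induction, $\|Tu_i-Tu_l\|\le d(i,l)\operatorname{diam}C$. Since $r_n=\|Tu_{3n-1}-Tu_{3n}\|$, we get $\mathcal B_n\le d(3n-1,3n)$.

For the converse, note that $d$ is a pseudometric with values in $[0,1]$. Indeed, suppose this holds on $\{-1,\dots,m-1\}$. On $\{0,\dots,m\}$ the function $d$ is then a Kantorovich distance between transition laws, so it is a pseudometric bounded by $1$. Adding a point at distance $1$ from all the others preserves this.

Let $\mathcal L$ be the set of functions $g:\{-1,0,\dots\}\to[0,1]$ that are $1$-Lipschitz for $d$, and let $C=[0,1]^{\mathcal L}\subset\ell^\infty(\mathcal L)$. Put
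$$e_i=(g(i))_{g\in\mathcal L},\qquad u_i=\theta_ie_{i-1}+(1-\theta_i)e_{i-2}.$$
Taking $g=d(i,\cdot)$ shows that $\|e_i-e_l\|=d(i,l)$. Kantorovich–Rubinstein duality gives $\|u_i-u_l\|=d(i,l)$ for $i,l\ge0$. Thus $u_i\mapsto e_i$ is a well-defined isometry. Extend each of its coordinates to a $1$-Lipschitz function $C\to[0,1]$. This gives a nonexpansive $T:C\to C$ for which (1.2), started at $e_{-1}$, generates $(u_i)$. For this mapping $r_n=d(3n-1,3n)$ and $\operatorname{diam}C=1$. □

**Theorem 3.2.** *Let $T$ be a nonexpansive self-mapping of a bounded convex subset $C$ of a normed space. If $\sigma_n>0$, then*
$$r_n\le\frac{\operatorname{diam}C}{\sqrt{\pi\sigma_n}}.$$

*Proof.* Use independent chains in Proposition 3.1. The second chain is at $3n-1$ at time $1$. Hence the arrival times of the two chains at $3k-1$ differ by
$$1+\sum_{i=k}^{n-1}(\xi_i'-\xi_i).$$
On $\{\tau>N\}$ this quantity is nonzero for every $0\le k<n$. It starts from $1$ and changes by at most $1$ at a time, so it stays positive. Now apply Lemma 2.3. □

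**Theorem 3.3.** *For sequences $\{a_n\},\{b_n\}$ in $[0,1]$, the following are equivalent. In (ii)–(iv), $T:C\to C$ is an arbitrary nonexpansive mapping and $x_0\in C$ is arbitrary.*

(i) $\sum_na_nb_n(1-a_nb_n)=\infty$.

(ii) *$r_n\to0$ whenever $C$ is a bounded convex subset of a normed space.*

(iii) *$\{x_n\}$ converges weakly to a fixed point whenever $C$ is a weakly compact convex subset of a Banach space with Opial's property.*

(iv) *$\{x_n\}$ converges weakly to a fixed point whenever $C$ is a closed convex subset of a Hilbert space and $F_T\ne\emptyset$.*

*Proof.* (i)⇒(ii) follows from Theorem 3.2.

(ii)⇒(iii) is Opial's argument [13]. If $x_{n_j}\rightharpoonup p$, then $r_n\to0$ gives
$$\liminf\|x_{n_j}-Tp\|\le\liminf\|x_{n_j}-p\|,$$
so $Tp=p$. By Lemma 2.2, $\lim\|x_n-p\|$ exists. Two distinct subsequential weak limits $p,p'$ would therefore satisfy
$$\lim\|x_n-p\|<\lim\|x_n-p'\|<\lim\|x_n-p\|,$$
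which is impossible. Weak sequential compactness gives (iii).

(iii)⇒(iv). Restrict $T$ to the invariant set $\{x\in C:\|x-p\|\le\|x_0-p\|\}$, where $p\in F_T$.

(iv)⇒(i). Identify $\mathbb R^2$ with $\mathbb C$, and let $Tx=\zeta x$ with $|\zeta|=1$. Then $x_{k+1}=\zeta^2(1-c_k+c_k\zeta)x_k$, so
$$|x_n|^2=|x_0|^2\prod_{k<n}\big(1-s_k|1-\zeta|^2\big).\tag{3.1}$$
For a quarter turn the factors are $1-2s_k\ge1/2$. If (i) fails, their product is positive. Hence for $x_0\ne0$ the sequence does not tend to the only fixed point $0$. □

Condition (1.3) implies (i). So do the choices $a_n=b_n=(n+1)^{-1/2}$ and $(a_n,b_n)=(1/(n+2),1)$, both of which violate (1.3).

## 4. The worst-case residual in Hilbert spaces

Summing (2.3) and using (2.2) gives $\sigma_n\mathcal H_n^2\le1$. This is the argument used in [7, Proposition 11] for the Krasnosel'skiĭ–Mann iteration. To reach the optimal constant we bound $\sum D_k$ from above, by comparing the orbit with a mixture of rotations. In this section all implied constants are absolute, and
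$$\Phi(\lambda)=1-(1+\lambda)e^{-\lambda}.$$

**Lemma 4.1.** *There is an absolute constant $K_0$ with the following property. If $T$ is a nonexpansive self-mapping of a convex subset of a Hilbert space and $p\in F_T$, then for all $n\ge0$ and $\lambda\ge0$,*
$$\sum_{k<n}D_k\le\Phi(\lambda)\|x_0-p\|^2+\big(\sigma_ne^{-\lambda}+K_0\sigma_n^{5/6}\big)r_0^2.$$

*Proof.* Assume $p=0$ and write $\sigma=\sigma_n$. If $\sigma\le1$, the claim follows from (2.2), provided $K_0\ge1$. So let $\sigma>1$.

Let $I,I'$ be independent chains started at $3n-1$, reaching $-1$ at times $N,N'$. Put
$$t=t_{3n-1},\qquad W=N-t,\qquad W'=N'-t,\qquad m=\lceil\sigma^{2/3}\rceil.$$
Since $W=\sum_{k<n}(\xi_k-c_k)$, we have $\mathbb EW^2=\sigma$ and $\mathbb EW^4\le4\sigma^2$. Also $t\ge2n\ge8\sigma\ge4m$.

Let $\eta$ be the first time at which one of the chains is at the state $2$. It is a stopping time, and $N\wedge N'-3\le\eta<N\wedge N'$. Fix $j$ in the set
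$$\mathcal J=\{\lfloor t\rfloor-2m,\dots,\lfloor t\rfloor-m-1\},$$
and put $\rho=j\wedge\eta$. Since $m+1\le t-j<2m+1$,
$$N-\rho\le2m+4+|W|+|W'|,$$
$$j-\rho\le2+\big(\max\{|W|,|W'|\}-m\big)^+\le2+\frac{W^2+W'^2}m.$$
Using $m^3\ge\sigma^2$, we obtain
$$\mathbb E(N-\rho)=O(m),\qquad\mathbb E(j-\rho)^2=O(m).\tag{4.1}$$

*Step 1: the sum $\sum D_k$ is bounded by a variance.* Let
$$v_i=\theta_i(1-\theta_i)\|Tu_{i-1}-Tu_{i-2}\|^2,$$
with $v_0=0$. Then $v_i\le r_0^2/4$. For $k<n$, the chain visits $3k+2$ surely and $3k+1$ with probability $a_k$, while $v_{3k}=0$. Hence
$$\mathbb E\sum_{h<N}v_{I_h}=\sum_{k<n}D_k.$$
For independent steps $i\to i'$ and $l\to l'$ with $i,l\ge3$, nonexpansiveness and (2.4) give
$$\mathbb E\|u_{i'}-u_{l'}\|^2\ge\mathbb E\|Tu_{i'}-Tu_{l'}\|^2=\|u_i-u_l\|^2+v_i+v_l.$$
Summing up to time $\rho$, and using symmetry and (4.1), we get
$$\mathbb E\|u_{I_\rho}-u_{I'_\rho}\|^2\ge2\,\mathbb E\sum_{h<\rho}v_{I_h}\ge2\sum_{k<n}D_k-O(mr_0^2).\tag{4.2}$$

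*Step 2: passage to a curve.* By (2.5) there is an $r_0$-Lipschitz curve $\gamma:\mathbb R\to H$ with $\gamma(t_i)=u_i$ for $0\le i<3n$, affine between these points and constant outside $[t_0,t]$. By Lemma 2.2, $\|\gamma(\cdot)\|\le\|x_0\|$.

The martingale $t_{I_h}+h$, stopped at $N$, has terminal value $N$. Therefore
$$\mathbb E(N-\rho-t_{I_\rho})^2\le\tfrac14\mathbb E(N-\rho)=O(m).$$
Together with (4.1), this gives
$$\mathbb E\|u_{I_\rho}-\gamma(N-j)\|^2=O(mr_0^2).$$
The same holds for the second chain. Moreover, $\mathbb E\|\gamma(N-j)-\gamma(N'-j)\|^2\le2\sigma r_0^2$. Since $m+\sqrt{m\sigma}=O(\sigma^{5/6})$, inequality (4.2) and the triangle inequality in $L^2$ yield
$$2\sum_{k<n}D_k\le\mathbb E\|\gamma(N-j)-\gamma(N'-j)\|^2+O(\sigma^{5/6}r_0^2).\tag{4.3}$$

*Step 3: averaging over $j$.* Let $g:\mathbb Z\to H$ be the even $2m$-periodic function that agrees with $\gamma$ on $\{m,\dots,2m\}$, and put
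$$\phi(h)=\frac1{2m}\sum_{i\bmod2m}\|g(i+h)-g(i)\|^2.$$
For $h>0$, a pair $(i,i+h)$ in $[m,2m]$ and its mirror image $(-i-h,-i)$ contribute equally to $\phi(h)$. The original pairs and their mirror images are all distinct modulo $2m$. Hence
$$\sum_{m\le i\le2m-h}\|\gamma(i+h)-\gamma(i)\|^2\le m\,\phi(h).$$

There are at most $|W|+|W'|+2$ indices $j\in\mathcal J$ for which $N-j$ or $N'-j$ lies outside $[m,2m]$. For each of them, $\|\gamma(N-j)-\gamma(N'-j)\|^2\le r_0^2(W-W')^2$. After averaging over $\mathcal J$ and taking expectations, these indices contribute $O(r_0^2\sigma^{3/2}/m)=O(\sigma^{5/6}r_0^2)$. Since $\phi$ is even, (4.3) gives
$$2\sum_{k<n}D_k\le\mathbb E\,\phi(N-N')+O(\sigma^{5/6}r_0^2).\tag{4.4}$$

By Parseval's identity in the complexification of $H$,
$$\phi(h)=\sum_{\zeta^{2m}=1}\omega_\zeta|1-\zeta^h|^2,$$
where
$$\omega_\zeta\ge0,\qquad\sum\omega_\zeta\le\|x_0\|^2,\qquad\sum\omega_\zeta|1-\zeta|^2=\phi(1)\le r_0^2.$$
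Put $q=|1-\zeta|^2$. Lemma 2.4 and the tangent inequality $1-e^{-y}\le\Phi(\lambda)+e^{-\lambda}y$ give
$$\tfrac12\mathbb E|1-\zeta^{N-N'}|^2=1-\prod_{k<n}(1-s_kq)\le\Phi(\lambda)+\big(\sigma e^{-\lambda}+\tfrac18\big)q.$$
Multiply by $\omega_\zeta$ and sum. Since $\Phi(\lambda)\ge0$, substitution in (4.4) proves the lemma. □

**Theorem 4.2.** *There is an absolute constant $K$ such that, for all sequences $\{a_n\},\{b_n\}$ in $[0,1]$ and every $n$ with $\sigma_n\ge1$,*
$$\frac1e-\frac1{8\sigma_n}\le\sigma_n\mathcal H_n^2\le\frac1e+\frac K{\sigma_n^{1/7}}.$$
*The lower bound already holds for a rotation of the plane.*

*Proof.* Write $\sigma=\sigma_n$. For the lower bound, take $|1-\zeta|^2=1/\sigma$ in (3.1). Then $\sigma r_n^2=|x_n|^2$, and Lemma 2.4 applies.

For the upper bound, normalize so that $p=0$ and $\|x_0\|=1$. For $0\le k\le n$, put
$$w_k=\frac{\sigma-\sigma_k}\sigma,\qquad L_k=\sum_{i=k}^{n-1}D_i,\qquad M=1-L_0.$$
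By (2.3), $M\ge0$ and $\|x_k\|^2\le M+L_k$. Apply Lemma 4.1, with $\lambda=w_k$, to the $n-k$ steps that start from $x_k$. This gives
$$L_k\le\Phi(w_k)(M+L_k)+\big(w_ke^{-w_k}+K_0\sigma^{-1/6}w_k^{5/6}\big)\sigma r_k^2.\tag{4.5}$$

Let $F$ be the piecewise affine function on $[0,1]$ with $F(w_k)=L_k$. It is well defined because $s_k=0$ implies $D_k=0$. By (2.2), its slope on a nonempty interval $(w_k,w_{k-1})$ lies in $[\sigma r_k^2,\sigma r_{k-1}^2]$. Since $\{r_k\}$ is nonincreasing, $F$ is convex and $F'\ge\sigma r_n^2$. Also $F(0)=0$ and $F(1)=1-M\le1$.

For $w\in(w_k,w_{k-1})$ we have $F(w)=L_k+(w-w_k)F'(w)$ and
$$w-w_k\le w\wedge\sigma^{-1}\le\sigma^{-1/6}w^{5/6}.$$
The functions $\Phi(w)$ and $we^{-w}$ increase on $[0,1]$. So, with $\epsilon=(K_0+1)\sigma^{-1/6}$, inequality (4.5) implies
$$F\le\Phi(w)(M+F)+\big(we^{-w}+\epsilon w^{5/6}\big)F'\tag{4.6}$$
at all but finitely many $w$.

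Define
$$\Theta(w)=\frac{(M+F(w))e^{-w}-M}w.$$
By (4.6),
$$w^2\Theta'=we^{-w}F'+\Phi(w)(M+F)-F\ge-\epsilon w^{5/6}F'.$$
By convexity $F'\le2$ on $(0,1/2)$, and $\int_{1/2}^1F'\le1$. Thus, for $0<\delta\le1/2$,
$$\Theta(\delta)\le\Theta(1)+\epsilon\int_\delta^1w^{-7/6}F'(w)\,dw\le\frac1e-M+15\,\epsilon\,\delta^{-1/6}.$$
On the other hand, $F(\delta)\ge\delta\sigma r_n^2$ and $1-e^{-\delta}\le\delta$, so
$$\Theta(\delta)\ge e^{-\delta}\sigma r_n^2-M.$$
It follows that
$$\sigma r_n^2\le e^\delta\big(e^{-1}+15\,\epsilon\,\delta^{-1/6}\big).$$
The choice $\delta=\frac12\sigma^{-1/7}$ completes the proof. □

For constant parameters with $0<c=ab<1$, Theorem 4.2 gives
$$n\mathcal H_n^2\to\frac1{e\,c(1-c)}.$$
This limit is smallest exactly when $ab=1/2$.

## 5. The worst-case residual in normed spaces

In this section $a_n\equiv a$, $b_n\equiv b$ and $0<c=ab<1$. Put
$$q_a=(2a-1)^+,\qquad q_b=(2b-1)^+,\qquad\mu=(a+b-1)^+,\qquad\nu=q_aq_b.$$
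Then $\mu<1$ and $\nu<c$. Define the positive numbers
$$\ell=2+c,\qquad\Lambda=2(c-\nu)+\nu(1-\mu),\qquad V=\frac{2c(1-\mu)(c-\nu)}\Lambda.$$

Extend the chain to $\mathbb Z$ by periodicity, with $t_{i+3}=t_i+\ell$. For a coupling with $I_0<I_0'$, the *gap*
$$G_j=t_{I'_{j\wedge\tau}}-t_{I_{j\wedge\tau}}$$
is a nonnegative martingale with increments of modulus at most $2$. It is zero from time $\tau$ on, and at least $\min\{b,1-b+c\}>0$ before that time. Write $\Delta G_j=G_{j+1}-G_j$, and similarly for other processes.

The *opposed coupling* is the Markov coupling that minimizes, at each step, the probability that both chains move by $1$. At the pair $(i,l)$ this minimum is $(\theta_i+\theta_l-1)^+$. The next lemma says that no coupling makes the gap fluctuate faster in the long run.

**Lemma 5.1.** *There is a function $w$ of two residues modulo $3$ such that, with $w_j=w(I_j,I_j')$, every coupling satisfies*
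$$\mathbb E\big[(\Delta G_j)^2+\Delta w_j\mid\text{past}\big]\le V\qquad\text{on }\{j<\tau\}.$$
*Equality holds for the opposed coupling.*

*Proof.* Let $Y$ and $Z$ be the indicators of $I_j\equiv2$ and $I_j\equiv1\pmod3$. Let $\varepsilon$ be the indicator that the next step has length $1$. Primes refer to the second chain, a subscript $+$ denotes the value after the step, and expectations are conditional on the past. Put $q=\mathbb E\,\varepsilon\varepsilon'$. We have
$$Z_+=Y\varepsilon,\qquad Y_+=1-Y-Z\varepsilon,\qquad t_{I_{j+1}}-t_{I_j}+1=(bY+Z)(\varepsilon-\theta_{I_j}).$$
With $U=YZ'+ZY'$, it follows that
$$\begin{aligned}\mathbb E(\Delta G)^2&=b^2a(1-a)(Y+Y')+b(1-b)(Z+Z')\\&\quad-2b^2(q-a^2)YY'-2b(q-c)U-2(q-b^2)ZZ',\\ \mathbb E\,Y_+Y_+'&=1-(Y+Y')-b(Z+Z')+YY'+bU+qZZ',\\ \mathbb E\,U_+&=a(Y+Y')-2aYY'-qU,\\ \mathbb E\,Z_+Z_+'&=qYY'.\end{aligned}$$

The positive numbers $m_1=2\ell c(1-\mu)/\Lambda$ and $m_2=2\ell(c-\nu)/\Lambda$ satisfy
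$$m_1+(1+\mu)m_2=2\ell,\qquad\nu m_1+2cm_2=2c\ell.$$
Set
$$\lambda_1=2-m_1,\qquad\lambda_2=b(m_2-2),\qquad\lambda_3=2b^2-q_bm_1,$$
and let $\widetilde w=\lambda_1YY'+\lambda_2U+\lambda_3ZZ'$. Substitution gives
$$\begin{aligned}\mathbb E\big[(\Delta G)^2+\Delta\widetilde w\big]&=\lambda_1+\psi(I_j)+\psi(I_j')\\&\quad-q_bm_1(q-q_a)YY'-bm_2(q-\mu)U-m_1(q-q_b)ZZ',\end{aligned}$$
where
$$\psi=\big(b^2a(1-a)-\lambda_1+a\lambda_2\big)Y+b(1-b-\lambda_1)Z.$$
The least possible values of $q$ when $YY'=1$, $U=1$ and $ZZ'=1$ are $q_a$, $\mu$ and $q_b$, respectively. So the last three terms are nonpositive, and they vanish for the opposed coupling.

The chain modulo $3$ is irreducible, and the stationary means of $Y$ and $Z$ are $1/\ell$ and $a/\ell$. The stationary mean $\bar\psi$ of $\psi$ therefore satisfies
$$\lambda_1+2\bar\psi=\frac{2c(1-c)-c\lambda_1+2a\lambda_2}\ell=\frac c\ell(m_1+2m_2)-2c=V.$$
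By irreducibility, there is a function $\chi$ of the residue with $\mathbb E\,\chi(I_{j+1})-\chi(I_j)=\bar\psi-\psi(I_j)$. Take $w=\widetilde w+\chi(I_j)+\chi(I_j')$. □

The next proof uses the standard method of a corrected test function, here with errors that are uniform over all couplings.

**Lemma 5.2.** *Start from $(3n-1,3n)$. As $J\to\infty$, both the infimum of $\mathbb P(\tau>J)$ over all couplings and its value for the opposed coupling are asymptotic to $\sqrt{2/(\pi VJ)}$.*

*Proof.* By periodicity, these quantities do not depend on $n$.

*Step 1: two rough estimates.* Consider first an arbitrary initial gap $h>0$. For $\kappa>h$, let $\tau_\kappa$ be the first time at which $G=0$ or $G\ge\kappa$. Since $G$ is a nonnegative martingale and the stopped process is at most $\kappa+2$,
$$\mathbb P(\sup_jG_j\ge\kappa)\le\frac h\kappa,\qquad\mathbb E\sum_{j<\tau_\kappa}(\Delta G_j)^2\le(\kappa+2)h.$$
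Take $h=1$ and $\kappa=J^{1/3}$. The Cauchy–Schwarz inequality gives, for every coupling,
$$\sum_{j<J}\mathbb E|\Delta G_j|\le\sqrt{J(\kappa+2)}+\frac{2J}\kappa=O(J^{2/3}).\tag{5.1}$$

For the opposed coupling, Lemma 5.1 gives $V\,\mathbb E\tau_\kappa\le(\kappa+2)h+2\max|w|$. Also
$$\mathbb P(\tau>J)\le\frac h\kappa+\frac{\mathbb E\tau_\kappa}J.$$
Take $\kappa=\sqrt J$, and recall that positive gaps are bounded below. We obtain a constant $K_1=K_1(a,b)\ge1$ such that, from every initial pair with gap $h$, the opposed coupling satisfies
$$\mathbb P(\tau>J)\le\min\{1,K_1h/\sqrt J\}.\tag{5.2}$$
The case $h\ge\sqrt J$ is trivial.

*Step 2: the test function.* Return to $G_0=1$ and fix $\epsilon>0$. For $0\le j\le J$, put
$$f_j(h)=\operatorname{erf}\frac h{\sqrt{2V((1+\epsilon)J-j)}},\qquad R_j=f_j(G_j)+\tfrac12f_j''(G_j)w_j.$$
Here $f_j(0)=f_j''(0)=0$, so $R_j=0$ for $j\ge\tau$. Also $f_j''\le0$ on $[0,\infty)$.

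Implied constants below depend only on $a,b,\epsilon$. The heat equation and scaling give, uniformly in $h$,
$$f_{j+1}-f_j=-\tfrac V2f_{j+1}''+O(J^{-2}),\qquad f_{j+1}''-f_j''=O(J^{-2}),$$
$$f_j''=O(J^{-1}),\qquad f_j'''=O(J^{-3/2}).$$
On $\{j<\tau\}$, Taylor's formula yields
$$\Delta R_j=f_{j+1}'(G_j)\Delta G_j+\tfrac12f_{j+1}''(G_j)\big[(\Delta G_j)^2+\Delta w_j-V\big]+O\big(J^{-3/2}|\Delta G_j|+J^{-2}\big).$$
The first term has conditional mean zero. By Lemma 5.1, the second has nonnegative conditional mean, which is zero for the opposed coupling. Sum over $j$, and use (5.1), $R_0=f_0(1)+O(J^{-1})$ and $R_J=f_J(G_J)+O(J^{-1})$. We get
$$\mathbb Ef_J(G_J)\ge\sqrt{\frac2{\pi V(1+\epsilon)J}}-O(J^{-5/6}).\tag{5.3}$$
For the opposed coupling, this is an equality up to $O(J^{-5/6})$.

*Step 3: conclusion.* We have $f_J(G_J)\le\mathbf 1_{\{\tau>J\}}$. So (5.3) gives the lower bound uniformly over couplings, on letting $J\to\infty$ and then $\epsilon\to0$.

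For the upper bound, fix $\delta>0$. Choose $\epsilon$ so small that
$$\min\{1,K_1x/\sqrt\delta\}\le(1+\delta)\operatorname{erf}\big(x/\sqrt{2V\epsilon}\big)\qquad\text{for all }x\ge0.$$
This is possible because, by concavity and monotonicity, it suffices to check $x=\sqrt\delta/K_1$. For the opposed coupling, the Markov property, (5.2) and the equality case of (5.3) give
$$\mathbb P(\tau>J+\lceil\delta J\rceil)\le(1+\delta)\,\mathbb Ef_J(G_J)\le(1+\delta)\sqrt{\frac2{\pi VJ}}+O(J^{-5/6}).$$
Since $\mathbb P(\tau>J)$ is monotone in $J$,
$$\limsup_{J\to\infty}\sqrt J\,\mathbb P(\tau>J)\le(1+\delta)^{3/2}\sqrt{\frac2{\pi V}}.$$
Now let $\delta\to0$. □

**Theorem 5.3.** *If $a_n\equiv a$ and $b_n\equiv b$ belong to $[0,1]$ and $0<ab<1$, then (1.4) holds.*

*Proof.* Under any coupling started at $(3n-1,3n)$, we have $N=\sum_{k<n}(2+\xi_k)$. By Hoeffding's inequality,
$$\mathbb P(|N-\ell n|>n^{2/3})\le2e^{-2n^{1/3}}.$$
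Up to this error, $\mathbb P(\tau>N)$ lies between $\mathbb P(\tau>\ell n+n^{2/3})$ and $\mathbb P(\tau>\ell n-n^{2/3})$. Proposition 3.1 and Lemma 5.2 now give $n\mathcal B_n^2\to2/(\pi V\ell)$. Finally,
$$\frac2V=\frac2{c(1-\mu)}+\frac\nu{c(c-\nu)}=\frac{1+\mu}{c(1-\mu)}+\frac1{c-\nu}.\qquad\square$$

**Corollary 5.4.** *The constant $1/\sqrt\pi$ in Theorem 3.2 cannot be lowered, even for constant parameters satisfying (1.3).*

*Proof.* If $a,b>0$ and $a+b\le1$, then $\mu=\nu=0$. Hence
$$\sigma_n\mathcal B_n^2\to\frac{2(1-c)}{\pi(2+c)},$$
and the right side tends to $1/\pi$ as $c\to0$. □

**Example 5.5.** The pairs $(a,b)=(\frac12,\frac12)$ and $(1,\frac14)$ have the same product, so they generate the same sequence $\{x_n\}$ for every linear $T$. By Theorem 4.2, both satisfy $n\mathcal H_n^2\to16/(3e)$. Theorem 5.3, however, gives
$$n\mathcal B_n^2\to\frac{32}{9\pi}\qquad\text{and}\qquad n\mathcal B_n^2\to\frac{128}{27\pi},$$
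respectively. The second pair is a Krasnosel'skiĭ–Mann iteration with Picard steps inserted. The first pair has a strictly better asymptotic worst case in normed spaces.

## 6. Applications to convex minimization and split feasibility problems

The results of this section concern a fixed step size. They include the endpoint $\lambda=2/L$, which is excluded in [8].

**Corollary 6.1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, $L>0$. Suppose that the solution set $S$ of (1.1) is nonempty. Let $0<\lambda\le2/L$ and $T=P_C(I-\lambda\nabla f)$. If $\sigma_n\to\infty$, then the sequence (1.2) converges weakly to a point of $S$. Moreover, whenever $\sigma_n\ge1$,*
$$\|x_n-Tx_n\|^2\le\Big(\frac1e+\frac K{\sigma_n^{1/7}}\Big)\frac{\operatorname{dist}(x_0,S)^2}{\sigma_n}.\tag{6.1}$$

*Proof.* By the Baillon–Haddad theorem [3],
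$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2.$$
Hence $T$ is nonexpansive, and $F_T=S$. Apply Theorems 3.3 and 4.2. □

The condition on $\sigma_n$ cannot simply be omitted at the endpoint. For $C=\mathbb R$, $f(x)=Lx^2/2$ and $\lambda=2/L$, we have $T=-I$ and $x_{n+1}^2=(1-4s_n)x_n^2$. If $\sum s_n<\infty$, no $c_n$ equals $1/2$ and $x_0\ne0$, the sequence does not tend to the minimizer.

**Corollary 6.2.** *Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Suppose that $S=C\cap A^{-1}(Q)$ is nonempty. Let $0<\lambda\le2/\|A\|^2$ and $T=P_C(I-\lambda A^*(I-P_Q)A)$. If $\sigma_n\to\infty$, then (1.2) converges weakly to a point of $S$, and (6.1) holds whenever $\sigma_n\ge1$.*

*Proof.* The convex function $f(x)=\frac12\|Ax-P_QAx\|^2$ has the $\|A\|^2$-Lipschitz gradient $A^*(I-P_Q)A$; see [6]. Its minimizers over $C$ form the set $S$. Apply Corollary 6.1. □

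## Conclusions

Divergence of $\sum a_nb_n(1-a_nb_n)$ is exactly the condition under which the Picard-S algorithm converges weakly for all nonexpansive mappings with a fixed point in Hilbert spaces. For every such choice of parameters, the partial sums of this series also determine the worst-case Hilbert residual asymptotically, including its constant. In normed spaces they give an upper bound with the optimal universal constant, but the exact asymptotic worst case depends on the two parameters separately. We have computed the latter only for constant parameters, and we do not claim that the error exponent $1/7$ in Theorem 4.2 is optimal.
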